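\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\D}{\mathsf{D}}

\title{Local Agreement Replaces the Global Reward in Networked Multi-agent
Reinforcement Learning from Human Feedback, up to an Error of Order $1/\kappa$}
\author{Claude}
\date{Autonomous unpublished manuscript}

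\begin{document}
\maketitle

\begin{abstract}
In networked multi-agent reinforcement learning from human feedback, each agent
consults an evaluator who sees only its $\kappa$-hop neighborhood. The existing
analysis assumes that all evaluators judge by one hidden global reward. We remove
this assumption. Each evaluator may use its own utility, which need not be
additive or Markovian. We assume a finite horizon, smooth policies, a known link
function, bounded sensitivities, a bounded interaction range, and that each
evaluator cares about its own agent. We prove that if nearby evaluators agree, up
to $\delta$, about changes that both can see, then on every bounded-degree network
they all follow one global utility, near their own agents, up to an error
$\mathcal{O}(\delta+1/\kappa)$. A distributed zeroth-order policy gradient
algorithm therefore reaches average stationarity error
$\mathcal{O}(\delta+1/\kappa)$, with a number of comparisons per evaluator that
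does not depend on the number of agents. The order $1/\kappa$ is optimal in two
senses. First, under perfect agreement every network obeys a dichotomy. If the
cycles that fit inside the evaluators' views span all cycles, a global utility
always exists. Otherwise, on some instance, exact policy gradient circles forever
with gradients of order $1/\kappa$, and no global objective fits the evaluators
more closely. Second, there is a constant $c>0$ such that, for every
$\kappa\ge7$, making every agent $(c/\kappa)$-stationary is PPAD-hard, even with
perfect agreement, degree three and horizon three. Error $\mathcal{O}(1/\kappa)$
is attained in polynomial time on the same instances.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) needs a reward, and for many tasks nobody can write
one down. Preference-based RL asks people to compare trajectories instead
\citep{Christiano2017}. The comparisons can be used to fit a reward model, or they
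can drive a policy gradient directly \citep{ZhangYing2024}.

In networked multi-agent RL (NMARL), many agents interact over a graph
\citep{Qu2020}, and no person can watch the whole system. \citet{Dai2026} proposed
giving each agent its own evaluator, who compares two clips of the agent's
$\kappa$-hop neighborhood. Each agent follows its own evaluator, and no rewards,
values or parameters are exchanged. Their motivation is that the quality of
coordination is subjective and is poorly described by a scalar reward. Their
analysis, however, assumes that such a reward exists, that it is a sum of local
Markov rewards, and that every evaluator uses it. Their bound has a truncation
error that is exponentially small in $\kappa$. They leave guarantees under a
misspecified preference model as an open problem.

Work on misspecification usually keeps the ground-truth reward. It relaxes the
link function \citep{ZhangYing2025,Kallus2025} or allows imperfect sources
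\citep{Shi2026}. When evaluators are local, the existence of that reward is itself
in question. What can be checked locally is whether neighboring evaluators agree
about what both of them see, and this is a weaker property. Consider a long ring
road on which each evaluator gives weight $e^{x/\kappa}$ to the intersection $x$
steps downstream, for $|x|\le\kappa$. Any two evaluators agree on every trade-off
that both can see. Yet each intersection matters more than the one before it, all
the way around the ring, and no global reward expresses this.

\begin{table}[ht]
\centering
\caption{Assumptions and guarantees under local human feedback.}
\small
\begin{tabular}{lll}
\toprule
 & \citet{Dai2026} & This paper\\
\midrule
Common reward & Assumed & Not assumed\\
Utility of an evaluator & Sum of Markov rewards & Any, of bounded sensitivity and range\\
Disagreement & None & Measured by $\delta$\\
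Error due to the view radius & Exponentially small & Order $1/\kappa$\\
Comparisons per evaluator & Grow with $N$ & Independent of $N$\\
Lower bounds & None & Matching in $\kappa$\\
\bottomrule
\end{tabular}
\end{table}

Three difficulties arise without a common reward.
(i)~\textbf{No objective.} The agents play a general-sum game, so there is no
function whose increase proves convergence.
(ii)~\textbf{No common unit.} Two evaluators who rank alternatives identically may
use different scales, and the conversions between their scales need not be
consistent around a cycle.
(iii)~\textbf{Growth with the network.} Even consistent conversions can compound
exponentially with distance, so an exact global reward may be useless for bounds
that are uniform in the number $N$ of agents.
This paper therefore asks:
\emph{How well can a network learn from local evaluators who only agree with their
neighbors?}

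The answer is an error of order $1/\kappa$. Our contributions are as follows.
\begin{enumerate}
\item \textbf{An approximate global utility.} For utilities of bounded sensitivity
and range over a finite horizon, with each evaluator sensitive to its own agent,
we construct one global utility with bounded local terms. Near its own agent, each
evaluator follows a multiple of this utility, up to an error governed by its
disagreement with nearby evaluators plus $1/\kappa$ (Theorem~\ref{thm:glue}). No
geometric condition on the graph is needed.

\item \textbf{Convergence without a global reward.} For smooth policies and a
known link, a projected version of the algorithm of \citet{Dai2026} reaches average
stationarity error $\mathcal{O}(\delta+1/\kappa)$. On bounded-degree graphs its
cost per evaluator is independent of $N$ (Theorem~\ref{thm:conv} and
Corollary~\ref{cor:cost}). The bound also accounts for errors in the link.

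\item \textbf{Matching lower bounds.} Under perfect agreement, the worst-case
distance from a global objective is either zero or of order $1/\kappa$, and a
condition on the cycles of the graph decides which (Theorem~\ref{thm:dich}).
Making every agent stationary to within a small constant times $1/\kappa$ is
PPAD-hard (Theorem~\ref{thm:ppad}). Thus, for this criterion, no polynomial-time
algorithm recovers the exponential decay unless PPAD is in polynomial time, even
if it is centralized and knows the model.
\end{enumerate}

Several earlier ideas enter the paper. \citet{Bowling2023} characterize when a
single preference relation comes from a Markov reward, and \citet{Gorman1968}
derives additivity from overlapping separability conditions. Both start from one
global relation, which we do not have. Exact potentials with local terms are
studied by \citet{Monderer1996} and \citet{Babichenko2016}.
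\citet{Candogan2013} analyze learning in games that are close to potential games.
Their distance to a potential is an input, whereas our task is to bound it from
local agreement. Cycle obstructions to a global score are familiar from ranking
\citep{Jiang2011} and contextuality \citep{Abramsky2011}, and have been used for
multi-agent consistency by \citet{Heng2026}. The exact half of our dichotomy is an
argument of this kind. Agent-specific preferences also appear in \citet{Mu2026},
who aggregate learned reward models, and in \citet{Barakat2026}, who studies
learning in continuous games. To our knowledge, the bound of order $1/\kappa$, the
gap in the dichotomy and the matching hardness result are new.

Section~\ref{sec:model} gives the NMARL model. Section~\ref{sec:alg} defines the
feedback and the algorithm, and Section~\ref{sec:conv} analyzes its convergence.
Section~\ref{sec:limits} gives the lower bounds, and Section~\ref{sec:concl}
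concludes. All proofs are in the Appendix.

\textbf{Notations}: $\|\cdot\|$ is the Euclidean or operator norm, and
$\|f\|_\infty$ is the largest absolute value of a function $f$. $\Proj_\Theta$ is
the Euclidean projection onto $\Theta$. We write $\nabla_i$ for the gradient with
respect to the parameter of agent $i$.

\section{NMARL problem}\label{sec:model}

\subsection{The model of NMARL}

We use the model of \citet{Qu2020} and \citet{Dai2026}, without its rewards.

\textbf{Underlying network}: The agents $1,\dots,N$ are the vertices of an
undirected graph $\mathcal{G}$ with distance $\dist$. The ball
$\Nb_i^r=\{k:\dist(i,k)\le r\}$ contains $i$.

\textbf{State, action and transition}: Agent $i$ has finite state and action
spaces. Given the current states and actions, the next states are independent,
and that of agent $i$ has law $\mathcal{P}_i(\cdot\,|\,s_{\Nb_i^1},a_i)$. The
initial joint state has a fixed distribution.

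\textbf{Parameterized policy}: The agents draw their actions independently from
$\pi_i(\cdot\,|\,s_i,\theta_i)$. The parameter $\theta_i$ is constrained to a
nonempty closed convex set $\Theta_i\subseteq\R^{d_i}$, where $d_i\le d$. The
choice $\Theta_i=\R^{d_i}$ is allowed. We write $\bth=(\theta_1,\dots,\theta_N)$.

\textbf{Trajectories}: The \emph{track} of agent $i$ is
$\tau_i=(s_{i,h},a_{i,h})_{h=0}^{H-1}$. It lies in a finite set $\mathcal{X}_i$
that contains every track that can occur. A joint trajectory is an element $\tau$
of $\mathcal{X}=\prod_i\mathcal{X}_i$, and $\E_{\bth}$ denotes expectation over
$\tau$ under the joint policy.

\begin{assumption}\label{as:policy}
Each $\pi_i(a|s,\theta_i)$ is positive and twice continuously differentiable on
$\R^{d_i}$, with $\|\nabla\log\pi_i\|\le B$ and $\|\nabla^2\log\pi_i\|\le B^2$.
\end{assumption}

Softmax policies satisfy Assumption~\ref{as:policy} with $B=\sqrt2$.

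\subsection{Locality of the policy gradient}

The following facts are standard. We include a proof for completeness.

\begin{lemma}\label{lem:local}
Suppose Assumption~\ref{as:policy} holds, and let $f:\mathcal{X}\to\R$.
\begin{enumerate}
\item[(i)] If $f$ does not depend on the tracks in $\Nb_i^H$, then $\E_{\bth}f$
does not depend on $\theta_i$.
\item[(ii)] $\|\nabla\E_{\bth}f\|\le B\sqrt H\,\|f\|_\infty$ and
$\|\nabla^2\E_{\bth}f\|\le2HB^2\|f\|_\infty$.
\end{enumerate}
\end{lemma}

\section{Distributed zeroth-order policy gradient algorithm}\label{sec:alg}

\subsection{Human feedback without a global reward}

Evaluator $i$ sees the tracks in its \emph{view} $\Nb_i^\kappa$. It has a utility
$u_i:\mathcal{X}\to\R$ that depends only on those tracks and is unknown to the
agents. For a function $f$ on $\mathcal{X}$, the \emph{sensitivity} $|f|_k$ is the
largest change in $f$ that results from replacing the track of agent $k$ alone.
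For a set $S$ of agents, let $|f|_S=\max_{k\in S}|f|_k$, with
$|f|_\emptyset=0$. This is a seminorm, and it vanishes exactly when $f$ does not
depend on the tracks in $S$.

Fix an interaction range $\rho\ge0$. The \emph{core} of view $i$ is
$\Co_i=\Nb_i^{\kappa-\rho}$. Evaluator $i$ sees everything within $\rho$ hops of
each agent in its core.

\begin{assumption}\label{as:utility}
There is $\Lambda\ge1$ such that, for every evaluator $i$:
\begin{enumerate}
\item[(a)] $|u_i|_k\le1$ for all $k$, and $|u_i|_i\ge1/\Lambda$;
\item[(b)] for $k\in\Co_i$, the change in $u_i$ caused by replacing the track of
$k$ depends only on the tracks in $\Nb_k^\rho$.
\end{enumerate}
\end{assumption}

Assumption~\ref{as:utility} does not relate different evaluators. It allows
arbitrary dependence on time, and it allows interactions between nearby agents,
such as collisions or unequal waiting times. Throughout, we assume
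$\kappa>2H+3\rho$ and write
\[
\ell=H+\rho,\qquad m=\kappa-\rho-2\ell\ge1,\qquad
n=\max_i|\Nb_i^\ell|,\qquad n_\kappa=\max_i|\Nb_i^\kappa|,
\]
\[
A=nB\sqrt H,\qquad L=2nHB^2 .
\]
On graphs of bounded degree, all of these are bounded independently of $N$.
Moreover, $n$, $A$ and $L$ do not depend on $\kappa$.

Two values of $u_i$ differ by at most $n_\kappa$. We normalize comparisons by this
number, where \citet{Dai2026} normalize by $N$.

\begin{assumption}\label{as:link}
There is a known, continuous, strictly increasing link $\sigma:[-1,1]\to[0,1]$
with an $L_\sigma$-Lipschitz inverse, and a number $\beta\ge0$. Given a pair
$(\tau^0,\tau^1)$, the answers of evaluator $i$ are independent bits, drawn
independently of everything else, whose common mean is within $\beta$ of
$\sigma\big((u_i(\tau^1)-u_i(\tau^0))/n_\kappa\big)$.
\end{assumption}

An unknown temperature of evaluator $i$ is absorbed into $u_i$. The number $\beta$
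measures any remaining error in the link.

We now say what it means for evaluators to agree. A \emph{lottery} is a
probability distribution on $\mathcal{X}$, and an evaluator ranks lotteries by
expected utility.

\begin{definition}\label{def:agree}
Evaluators $i$ and $j$ \emph{agree} if they rank in the same way, ties included,
any two lotteries that give the agents outside $\Co_i\cap\Co_j$ the same joint
law. The \emph{disagreement} of evaluator $i$ is
\begin{equation}\label{eq:delta}
\delta_i=\max_{j\in\Nb_i^\ell}\ \min_{c\ge0}\ |u_i-cu_j|_{\Nb_i^{m+\ell}}\in[0,1].
\end{equation}
\end{definition}

\begin{lemma}\label{lem:agree}
\begin{enumerate}
\item[(i)] Evaluators $i$ and $j$ agree if and only if
$|u_i-cu_j|_{\Co_i\cap\Co_j}=0$ for some $c>0$.
\item[(ii)] Suppose that adjacent evaluators agree. If $r\ge0$ and
$\dist(i,j)+r\le\kappa-\rho$, then $|u_i-cu_j|_{\Nb_i^r}=0$ for some $c>0$. In
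particular, every $\delta_i$ is zero.
\item[(iii)] Suppose also that, whenever $\dist(k,l)>\rho$, some evaluator has $k$
in its core and $l$ outside its view. Then Assumption~\ref{as:utility}(b) holds
automatically.
\end{enumerate}
\end{lemma}

The condition in (iii) holds on rings and tori with all sides at least
$2\kappa+2$. Indeed, one can move from $k$ directly away from $l$ until $l$ is out
of view. On these graphs, agreement alone forces a bounded interaction range.

Without a global reward, the goal must be stated in the evaluators' own terms.
Define
\begin{equation}\label{eq:res}
U_i(\bth)=\E_{\bth}u_i,\qquad F_i(\bth)=\nabla_iU_i(\bth),\qquad
\Res_i(\bth)=\big\|\Proj_{\Theta_i}(\theta_i+F_i(\bth))-\theta_i\big\| .
\end{equation}
The \emph{stationarity error} $\Res_i$ vanishes exactly when agent $i$ has no
feasible direction that its evaluator strictly prefers to first order. It equals
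$\|F_i\|$ when $\Theta_i=\R^{d_i}$.

\begin{remark}
Suppose that adjacent evaluators agree. By Lemmas~\ref{lem:local}(i)
and~\ref{lem:agree}(ii), $\nabla_iU_j$ is a positive multiple of $F_i$ for every
$j$ within $\kappa-\ell$ hops of $i$. A large $\Res_i$ then means that all these
evaluators would welcome the same change. If the evaluators share additive
rewards, as in \citet{Dai2026}, then $F_i$ is the gradient of the total $H$-step
return with respect to $\theta_i$. So \eqref{eq:res} extends the usual criterion.
\end{remark}

\subsection{Distributed algorithm design}

Each iteration consists of three steps.

\textbf{Step 1. Perturbation}: In each of $K$ trials, every agent draws a fresh
standard Gaussian vector $v_i\in\R^{d_i}$. The network runs one episode with
$\bth_t$ and an independent episode with $\bth_t+\mu\bm v$.

\textbf{Step 2. Preferences}: Evaluator $i$ answers $M$ times on this pair. Agent
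$i$ projects the mean answer onto $[\sigma(-1),\sigma(1)]$, applies
$n_\kappa\sigma^{-1}$, and calls the result $y_i$.

\textbf{Step 3. Update}: With superscripts indexing the trials, agent $i$ sets
\begin{equation}\label{eq:update}
\hat g_{i,t}=\frac1{K\mu}\sum_{k=1}^Ky_i^{k}v_i^{k},\qquad
\theta_{i,t+1}=\Proj_{\Theta_i}(\theta_{i,t}+\alpha\hat g_{i,t}).
\end{equation}

\begin{algorithm}[ht]
\caption{Projected distributed zeroth-order policy gradient}\label{alg:main}
\begin{algorithmic}[1]
\Require $\theta_{i,0}\in\Theta_i$, step size $\alpha$, perturbation distance
$\mu$, integers $T,K,M$
\For{$t=0,\dots,T-1$}
  \For{$k=1,\dots,K$}
    \State Draw the perturbations $v_i^k$ and run the two episodes (Step 1).
    \State Each agent $i$ queries its own evaluator and computes $y_i^k$ (Step 2).
  \EndFor
  \State Each agent updates its parameter by \eqref{eq:update}.
\EndFor
\State \textbf{Output:} $\bth_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.
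\end{algorithmic}
\end{algorithm}

\begin{remark}
Algorithm~\ref{alg:main} is the method of \citet{Dai2026}, with a projection and a
fresh perturbation in every trial. Agents exchange only trajectories. They do not
compare their evaluators or calibrate their scales. The global utility constructed
below is used only in the analysis.
\end{remark}

\section{Convergence analysis of Algorithm~\ref{alg:main}}\label{sec:conv}

\subsection{An approximate global utility}

The main step is to put all evaluators on nearly the same scale. Converting units
along paths cannot do this, because the conversions may be inconsistent or
unbounded. Normalizing each evaluator by its largest sensitivity in a ball also
fails, because the maximum can jump when the center moves by one step. We average
that maximum over the radius:
\begin{equation}\label{eq:scale}
\lambda_i=\frac1m\sum_{r=0}^{m-1}|u_i|_{\Nb_i^r}.
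\end{equation}
Moving the center by one step shifts the radius by at most one, so only the end
terms of the average are affected. Averaging over radii is also the idea behind
region growing \citep{Leighton1999}.

\begin{theorem}\label{thm:glue}
Suppose Assumptions~\ref{as:policy} and~\ref{as:utility} hold, and let
\[
e_i=2\delta_i+\frac{\ell}{m}.
\]
Then $\lambda_i\in[1/\Lambda,1]$, and there is a global utility
$\Psi=\sum_{k=1}^N\phi_k$, where $\|\phi_k\|_\infty\le1$ and $\phi_k$ depends only
on the tracks in $\Nb_k^\rho$, with the following properties. Let
$\Phi(\bth)=\E_{\bth}\Psi$.
\begin{enumerate}
\item[(i)] If $\tau$ and $\tau'$ differ only in $\Nb_i^H$, then
$\big|u_i(\tau)-u_i(\tau')-\lambda_i(\Psi(\tau)-\Psi(\tau'))\big|\le2ne_i$.
\item[(ii)] For every $\bth$ and $i$,
\begin{equation}\label{eq:nearpot}
\|F_i(\bth)-\lambda_i\nabla_i\Phi(\bth)\|\le Ae_i .
\end{equation}
\item[(iii)] $|\Phi|\le N$, $\|\nabla_i\Phi\|\le A$, and $\nabla\Phi$ is
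$L$-Lipschitz.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:glue}. Since $A$ also bounds $\|F_i\|$, the
number $e_i$ is an error relative to the natural size of the gradient. No
agreement is assumed in the theorem. An evaluator with an unrelated utility
affects only the numbers $\delta_i$ within $\ell$ hops of it.

\subsection{Gradient bias and gradient noise}

Let $\mathcal{F}_t$ be the history before iteration $t$.

\begin{lemma}\label{lem:est}
Suppose Assumptions~\ref{as:policy}--\ref{as:link} hold. Then
$\E[\|\hat g_{i,t}-F_i(\bth_t)\|^2\,|\,\mathcal{F}_t]\le\zeta^2$, where
\begin{equation}\label{eq:zeta}
\zeta^2=\Big(L\mu\sqrt{nd}
+\frac{n_\kappa L_\sigma\sqrt d}{\mu}\Big(\beta+\frac1{2\sqrt M}\Big)\Big)^2
+\frac{n_\kappa^2d}{K\mu^2}.
\end{equation}
\end{lemma}

The squared bracket is the bias caused by smoothing, by the error in the link and
by the finite number of answers. The last term is the sampling noise. The proof is
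in Appendix~\ref{app:est}.

\subsection{Stationary convergence}

\begin{theorem}\label{thm:conv}
Suppose Assumptions~\ref{as:policy}--\ref{as:link} hold, and let
$\alpha=\min\{1,1/(2L)\}$. Then Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\frac1{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N\E\,\Res_i(\bth_t)^2
\le\frac{16}{\alpha T}+10\Lambda\zeta^2
+\frac{8\Lambda A^2}{N}\sum_{i=1}^N\Big(2\delta_i+\frac{\ell}{m}\Big)^2 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:conv}. Substituting parameters into
\eqref{eq:zeta} and \eqref{eq:main} gives the cost of the algorithm.

\begin{corollary}\label{cor:cost}
In the setting of Theorem~\ref{thm:conv}, let $\delta^2=N^{-1}\sum_i\delta_i^2$
and $\epsilon\in(0,1)$. With $\mu^2=\Theta(\epsilon+\beta)$,
$T=\mathcal{O}(\epsilon^{-1})$ and $K,M=\mathcal{O}(\epsilon^{-2})$, the left side
of \eqref{eq:main} is at most
\[
\epsilon+\mathcal{O}(\beta)+16\Lambda A^2\big(4\delta^2+\ell^2/m^2\big).
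\]
Each evaluator gives $\mathcal{O}(\epsilon^{-5})$ answers. The hidden constants
depend on $n_\kappa,d,H,B,\Lambda,L_\sigma$, and not on $N$.
\end{corollary}

For $\beta=0$, and for fixed degree, horizon, range, $B$ and $\Lambda$, the
root-mean-square stationarity error can thus be brought to
$\mathcal{O}(\delta+1/\kappa)$. The same order can be guaranteed for every agent
if agents with small errors stand still.

\begin{proposition}\label{prop:every}
Suppose Assumptions~\ref{as:policy} and~\ref{as:utility} hold. Let
$\alpha=\min\{1,1/(2L)\}$ and $\bar e\ge A\max_ie_i$. While some agent has
$\Res_i>2\bar e$, let one such agent replace $\theta_i$ by
$\Proj_{\Theta_i}(\theta_i+\alpha F_i)$. This procedure stops after at most
$2N/(\alpha\bar e^2)$ updates, at a point where $\max_i\Res_i\le2\bar e$.
\end{proposition}

\section{Limits of local agreement}\label{sec:limits}

This section shows that the term $1/\kappa$ cannot be removed. All hard instances
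satisfy Assumptions~\ref{as:policy} and~\ref{as:utility}, and their utilities have
the form
\begin{equation}\label{eq:additive}
u_i=\sum_{k\in\Nb_i^\kappa}w_{ik}R_k(\tau_k),\qquad w_{ik}\in[0,1],
\end{equation}
where $R_k$ is the discounted sum of a Markov reward of agent $k$. They differ
from the model of \citet{Dai2026} only through the weights. By \emph{exact policy
gradient} we mean the update \eqref{eq:update} with $\hat g_{i,t}=F_i(\bth_t)$.

\subsection{A dichotomy for every network}

Regard an oriented cycle as a unit flow on its edges. Call $\mathcal{G}$
\emph{locally generated} if every cycle is a real linear combination of cycles
that each lie within a single core $\Co_k$. Trees and rectangular grids are locally
generated. Rings with more than $2(\kappa-\rho)+1$ agents are not.

\begin{theorem}\label{thm:dich}
Let $H\ge3$.
\begin{enumerate}
\item[(a)] Let $\mathcal{G}$ be locally generated. Suppose that
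Assumptions~\ref{as:policy} and~\ref{as:utility} hold and that adjacent evaluators
agree. Then there are a global utility $\Psi^*$ and numbers $\lambda_i^*>0$ with
$|u_i-\lambda_i^*\Psi^*|_{\Co_i}=0$ for all $i$. For all sufficiently small
$\alpha$, exact policy gradient satisfies $\max_i\Res_i(\bth_t)\to0$.

\item[(b)] Let $\mathcal{G}$ not be locally generated. Then there are a cycle $Z$,
a number $\nu\ge1/(87\kappa)$, and an instance of the form \eqref{eq:additive}
with $B=1$, $\Lambda=3$ and $\Theta_i=\R$, in which adjacent evaluators agree and
the following hold.
\begin{itemize}
\item For every $\alpha>0$, exact policy gradient started at $\bm 0$ moves around
a closed curve of policies, with $\Res_v(\bth_t)=\nu$ for all $v\in Z$ and all $t$.
\item For every continuously differentiable $\Phi'$ that depends on $\bth$ only
through the joint policy, and all $\lambda_i'\ge0$, we have
$\max_{i,\bth}\|F_i(\bth)-\lambda_i'\nabla_i\Phi'(\bth)\|\ge\nu$.
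\end{itemize}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dich}. The constant in (b) does not depend on
the graph. Together with \eqref{eq:nearpot}, this gives a gap: for bounded degree,
horizon and range, the worst-case distance from a global objective is either zero
or $\Theta(1/\kappa)$. On a ring, $Z$ contains every agent, so the last term of
\eqref{eq:main} is attained up to a constant factor.

Case (a) offers less than it may seem to. Its convergence can be slow, and it does
not survive small disagreement. The next result shows this, and also shows that
the term $\delta$ is needed.

\begin{proposition}\label{prop:examples}
Let $H=3$ and $\rho=0$. There are instances of the form \eqref{eq:additive}, with
$B=1$, $\Lambda=3$ and $\Theta_i=\R$, on which exact policy gradient started at
$\bm0$ behaves as follows, for every $\alpha>0$.
\begin{enumerate}
\item[(i)] On a chain, all evaluators agree, and at least half of the agents have
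$\Res_i\ge1/(87\kappa)$ in every iteration $t\le N/4-1$.
\item[(ii)] On the grid $\{-q,\dots,q\}^2$, every $\delta_i$ is at most
$e^{3/q}-1$, and every boundary agent has $\Res_i\ge1/(87\kappa)$ forever.
\item[(iii)] On a ring, for any $\delta\in(0,1]$, every $\delta_i$ is at most
$\delta$, and every agent has $\Res_i=\delta/64$ forever.
\end{enumerate}
\end{proposition}

\subsection{A computational threshold}

The results above concern policy gradient and global objectives. A different
algorithm might still find a point where the evaluators are satisfied. Such a
point exists when the sets $\Theta_i$ are compact, by Brouwer's theorem. Our last
result shows that it is hard to find.

Fix $\kappa\ge7$, $H=3$, $\rho=0$ and $\Lambda=3\cdot10^4$. Let
$\mathcal{I}_\kappa$ be the class of instances of the form \eqref{eq:additive}
with the following properties. The graph has maximum degree three. The initial
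state is deterministic, and the transitions, rewards and weights are explicitly
given rational numbers. The actions are $\pm1$, with mean $\theta_i/2$ for
$\theta_i\in\Theta_i=[-1,1]$. Assumption~\ref{as:utility} holds, and \emph{every
two} evaluators agree.

\begin{theorem}\label{thm:ppad}
There are absolute constants $c,C>0$ such that, for every fixed $\kappa\ge7$, the
following hold on $\mathcal{I}_\kappa$.
\begin{enumerate}
\item[(i)] Finding a feasible $\bth$ with $\max_i\Res_i(\bth)\le c/\kappa$ is
PPAD-hard.
\item[(ii)] A feasible $\bth$ with $\max_i\Res_i(\bth)\le C/\kappa$ can be found
in polynomial time.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ppad}. A drift of order $1/\kappa$ in the
weights makes each agent on a path follow its predecessor and ignore its
successor. The path then acts as a one-way wire, and such wires can connect the
gates of a circuit with feedback. Since the wires are longer than a view, no two
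evaluators ever disagree.

\section{Conclusions}\label{sec:concl}

Distributed learning from local human feedback does not need a hidden global
reward. Under Assumptions~\ref{as:policy}--\ref{as:link} with an exact link,
agreement between nearby evaluators gives stationarity error
$\mathcal{O}(\delta+1/\kappa)$, at a cost per evaluator that is independent of the
size of a bounded-degree network. The price of dropping the global reward is that
a wider view reduces the error only in proportion to $1/\kappa$.

Our guarantees concern first-order stationarity over a finite horizon. The cycling
examples use exact gradients, and the hardness result concerns the requirement
that every agent be nearly stationary. Whether the average criterion is also hard
below order $1/\kappa$ remains open. It would also be useful to characterize the
networks on which the exact gluing of Theorem~\ref{thm:dich}(a) is stable under
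small disagreement.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:local}}

Generate the episode from the initial state and from independent random seeds, one
for each action and each local transition. By induction on $h$, the pair
$(s_{k,h},a_{k,h})$ depends on $\theta_i$ only if $\dist(i,k)\le h$. Hence changing
$\theta_i$ leaves all tracks outside $\Nb_i^H$ unchanged. This proves (i).

For (ii), fix a direction $\bm v$ and put
\[
X=\sum_{h<H}\sum_i\langle v_i,\nabla\log\pi_i(a_{i,h}|s_{i,h},\theta_i)\rangle,
\qquad
X'=\sum_{h<H}\sum_iv_i^\top\nabla^2\log\pi_i(a_{i,h}|s_{i,h},\theta_i)\,v_i .
\]
The first two derivatives of $\E_{\bth}f$ along $\bm v$ are $\E[fX]$ and
$\E[f(X^2+X')]$. Each summand of $X$ has mean zero given the past and the other
agents' current actions. The summands are therefore orthogonal, and
$\E X^2\le HB^2\|\bm v\|^2$. Also $|X'|\le HB^2\|\bm v\|^2$. Both bounds follow.
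\qed

\subsection{Proof of Lemma~\ref{lem:agree}}

(i) Let $S=\Co_i\cap\Co_j$. Let $V$ be the space of signed measures on
$\mathcal{X}$ whose marginal on the agents outside $S$ is zero. By splitting it
into positive and negative parts, every nonzero element of $V$ is a positive
multiple of the difference of two lotteries as in Definition~\ref{def:agree}.
Agreement therefore means that $u_i$ and $u_j$, as linear functionals on $V$, have
the same sign everywhere. This holds exactly when $u_i-cu_j$ vanishes on $V$ for
some $c>0$. A function vanishes on $V$ exactly when it does not depend on the
tracks in $S$.

(ii) Every vertex on a shortest path from $i$ to $j$ has $\Nb_i^r$ in its core.
Apply (i) to each edge of the path and multiply the constants. Taking $r=m+\ell$
and $\dist(i,j)\le\ell$ gives $\delta_i=0$.

(iii) Let $k\in\Co_i$ and $\dist(k,l)>\rho$. Choose $j$ with $k\in\Co_j$ and
$l\notin\Nb_j^\kappa$. By (ii) with $r=0$, the changes in $u_i$ and in $u_j$ caused
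by replacing the track of $k$ are both fixed positive multiples of the change in
$u_k$. The change in $u_j$ does not depend on the track of $l$. Hence neither does
the change in $u_i$. \qed

\subsection{Proof of Theorem~\ref{thm:glue}}\label{app:glue}

\emph{Step 1: the scales are nearly consistent.}
Let $M_i(r)=|u_i|_{\Nb_i^r}$ for $r\ge0$, and let $M_i(r)=0$ for $r<0$. For
$r\ge0$ we have $|u_i|_i\le M_i(r)\le1$. Thus
\begin{equation}\label{eq:lam}
1/\Lambda\le|u_i|_i\le\lambda_i\le1 .
\end{equation}
Let $x=\dist(i,k)\le\ell$. By \eqref{eq:delta}, there is $c\ge0$ with
\begin{equation}\label{eq:c}
|u_i-cu_k|_{\Nb_i^{m+\ell}}\le\delta_i .
\end{equation}
For $0\le r<m$ we have
$\Nb_i^{r-x}\subseteq\Nb_k^r\subseteq\Nb_i^{r+x}\subseteq\Nb_i^{m+\ell}$, where a
ball of negative radius is empty. Therefore
\[
M_i(r-x)-\delta_i\le cM_k(r)\le M_i(r+x)+\delta_i .
\]
Average this over $r=0,\dots,m-1$. Shifting the range of summation by $x$ replaces
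at most $x$ terms, each of which lies in $[0,1]$. Hence
\begin{equation}\label{eq:scales}
|c\lambda_k-\lambda_i|\le\delta_i+\ell/m .
\end{equation}

\emph{Step 2: the global utility.}
Fix a reference track $o_k$ for each agent. For a function $f$, define
\[
\D_kf(\tau)=f(\tau_1,\dots,\tau_k,o_{k+1},\dots,o_N)
-f(\tau_1,\dots,\tau_{k-1},o_k,\dots,o_N).
\]
Then $f=f(o)+\sum_k\D_kf$ and $\|\D_kf\|_\infty\le|f|_k$.
Assumption~\ref{as:utility}(b) has two consequences.
\begin{enumerate}
\item[(P1)] If $k\in\Co_i$, then $\D_ku_i$ depends only on the tracks in
$\Nb_k^\rho$.
\item[(P2)] If $j\in\Co_i$ and $\dist(j,k)>\rho$, then $\D_ku_i$ does not depend on
the track of $j$.
\end{enumerate}
The first is immediate. For the second, a change of $\tau_j$ alters $\D_ku_i$
either not at all or by a mixed second difference of $u_i$ in the tracks of $j$ and
$k$. That difference is zero by Assumption~\ref{as:utility}(b) applied to $j$.

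Define $\phi_k=\D_ku_k/\lambda_k$ and $\Psi=\sum_k\phi_k$. By \eqref{eq:lam} and
(P1), $\|\phi_k\|_\infty\le1$ and $\phi_k$ depends only on the tracks in
$\Nb_k^\rho$.

\emph{Step 3: comparison with evaluator $i$.}
Write
\begin{equation}\label{eq:decomp}
u_i-\lambda_i\Psi=u_i(o)+\sum_k(\D_ku_i-\lambda_i\phi_k).
\end{equation}
If $k\notin\Nb_i^\ell$, then every $j\in\Nb_i^H\subseteq\Co_i$ has
$\dist(j,k)>\rho$. So neither $\D_ku_i$ nor $\phi_k$ depends on the tracks in
$\Nb_i^H$. If $k\in\Nb_i^\ell$, take $c$ from \eqref{eq:c}. Then
\[
\D_ku_i-\lambda_i\phi_k=\D_k(u_i-cu_k)+(c\lambda_k-\lambda_i)\phi_k .
\]
By \eqref{eq:c} and \eqref{eq:scales}, this has absolute value at most
$2\delta_i+\ell/m=e_i$. There are at most $n$ such terms, which proves (i).
Applying Lemma~\ref{lem:local} to each term of \eqref{eq:decomp} proves (ii).

For (iii), $|\Phi|\le N$ is clear. By Lemma~\ref{lem:local}(i), $\E_{\bth}\phi_k$
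depends only on the parameters in $\Nb_k^\ell$. Lemma~\ref{lem:local}(ii) then
gives $\|\nabla_i\Phi\|\le nB\sqrt H=A$ and
\[
|\bm v^\top\nabla^2\Phi\,\bm v|
\le\sum_k2HB^2\sum_{j\in\Nb_k^\ell}\|v_j\|^2\le L\|\bm v\|^2 . \qed
\]

\subsection{Proof of Lemma~\ref{lem:est}}\label{app:est}

Condition on $\mathcal{F}_t$, write $\bth=\bth_t$, and consider one trial. Given
$\bm v$ and the two trajectories, the mean of the $M$ answers has standard
deviation at most $1/(2\sqrt M)$. Projection onto $[\sigma(-1),\sigma(1)]$ does not
increase the distance to a point of that interval. Hence
\[
\E\big[\,|y_i-(u_i(\tau^1)-u_i(\tau^0))|\ \big|\ \bm v\big]
\le n_\kappa L_\sigma\Big(\beta+\frac1{2\sqrt M}\Big).
\]
Gaussian integration by parts \citep{Nesterov2017} gives
\[
\frac1\mu\E\big[(U_i(\bth+\mu\bm v)-U_i(\bth))v_i\big]=\E F_i(\bth+\mu\bm v).
\]
By (P2) and Lemma~\ref{lem:local}(i),
$F_i=\sum_{k\in\Nb_i^\ell}\nabla_i\E_{\bth}\D_ku_i$. In particular,
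$\|F_i\|\le A$. By (P1) and Lemma~\ref{lem:local}, the $k$-th summand depends only
on the parameters in $\Nb_k^\ell$ and is $2HB^2$-Lipschitz in them. These
parameters have at most $nd$ coordinates, so
\[
\E\|F_i(\bth+\mu\bm v)-F_i(\bth)\|\le L\mu\sqrt{nd}.
\]
Since $\E\|v_i\|\le\sqrt d$, the bias of $\hat g_{i,t}$ is at most the bracket in
\eqref{eq:zeta}. The $K$ trials are independent and $|y_i|\le n_\kappa$, so the
total variance is at most $n_\kappa^2d/(K\mu^2)$. \qed

\subsection{Proofs of Theorem~\ref{thm:conv} and
Proposition~\ref{prop:every}}\label{app:conv}

We use two facts about projection onto a closed convex set $\Theta$. Let
$\theta\in\Theta$, $0<\alpha\le1$ and $\Delta=\Proj_\Theta(\theta+\alpha g)-\theta$.
Then
\begin{equation}\label{eq:proj}
\langle g,\Delta\rangle\ge\|\Delta\|^2/\alpha,\qquad
\|\Proj_\Theta(\theta+g)-\theta\|\le\|\Delta\|/\alpha .
\end{equation}
The first is the variational inequality of the projection. The second holds
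because $\|\Proj_\Theta(\theta+\alpha g)-\theta\|/\alpha$ is nonincreasing in
$\alpha$ \citep{Calamai1987}.

\emph{Proof of Theorem~\ref{thm:conv}.}
Let $\Delta_{i,t}=\theta_{i,t+1}-\theta_{i,t}$ and
$\xi_{i,t}=\hat g_{i,t}-\lambda_i\nabla_i\Phi(\bth_t)$. By \eqref{eq:proj}, Young's
inequality and $1\le1/\lambda_i\le\Lambda$,
\[
\langle\nabla_i\Phi(\bth_t),\Delta_{i,t}\rangle
\ge\frac1{\lambda_i}\Big(\frac{\|\Delta_{i,t}\|^2}{2\alpha}
-\frac\alpha2\|\xi_{i,t}\|^2\Big)
\ge\frac{\|\Delta_{i,t}\|^2}{2\alpha}-\frac{\Lambda\alpha}2\|\xi_{i,t}\|^2 .
\]
Since $\nabla\Phi$ is $L$-Lipschitz and $L/2\le1/(4\alpha)$,
\begin{equation}\label{eq:ascent}
\Phi(\bth_{t+1})-\Phi(\bth_t)\ge\sum_i\Big(\frac{\|\Delta_{i,t}\|^2}{4\alpha}
-\frac{\Lambda\alpha}2\|\xi_{i,t}\|^2\Big).
\end{equation}
By \eqref{eq:nearpot} and Lemma~\ref{lem:est},
$\E\|\xi_{i,t}\|^2\le2\zeta^2+2A^2e_i^2$. Summing \eqref{eq:ascent} over $t$ and
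using $|\Phi|\le N$, we obtain
\[
\frac1{NT}\sum_{t,i}\frac{\E\|\Delta_{i,t}\|^2}{\alpha^2}
\le\frac8{\alpha T}+4\Lambda\zeta^2+\frac{4\Lambda A^2}N\sum_ie_i^2 .
\]
Projection is nonexpansive, so \eqref{eq:proj} gives
$\Res_i(\bth_t)\le\|\Delta_{i,t}\|/\alpha+\|\hat g_{i,t}-F_i(\bth_t)\|$. Squaring,
averaging and using $\Lambda\ge1$ yields \eqref{eq:main}. \qed

\emph{Proof of Proposition~\ref{prop:every}.}
Let $\Delta$ be the step of the chosen agent $i$. By \eqref{eq:proj},
$\|\Delta\|/\alpha\ge\Res_i>2\bar e$. By \eqref{eq:nearpot} and $\lambda_i\le1$,
\[
\langle\nabla_i\Phi,\Delta\rangle
\ge\frac1{\lambda_i}\Big(\frac{\|\Delta\|^2}\alpha-\bar e\|\Delta\|\Big)
\ge\frac{\|\Delta\|^2}{2\alpha}.
\]
So $\Phi$ increases by at least $\|\Delta\|^2/(4\alpha)\ge\alpha\bar e^2$. The
claim follows from $|\Phi|\le N$. \qed

\subsection{Three-step instances}\label{app:gadget}

All hard instances use one construction. For each agent $k$, let $f_k$ be a
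function, with values in $[-1,1]$, of the first actions of the agents in
$\Nb_k^1$. Every agent begins in a start state, and its next state records its
first action. Its state at step 2 is $+$ or $-$, with probabilities $(1\pm f_k)/2$.
This is a valid local transition, because $f_k$ can be read from the states in
$\Nb_k^1$. Afterwards the agent stays in an absorbing state. Policies ignore the
state.

A reward is paid only in the states $\pm$. It is scaled so that the discounted
return is $R_k=\pm1/2$. Let $\mathcal{X}_k$ consist of the tracks that pass through
these stages in order. Then
\[
|R_k|_k=1,\qquad \E_{\bth}R_k=\tfrac12\E_{\bth}f_k .
\]
A utility of the form \eqref{eq:additive} has $|u_i|_k=w_{ik}$ and satisfies
Assumption~\ref{as:utility}(b) for every $\rho$.

For the cycling examples, the actions are the angles $0,\pi/2,\pi,3\pi/2$, and
\[
\pi_i(a|\theta_i)=\tfrac14\big(1+\tfrac12\cos(\theta_i-a)\big),\qquad\theta_i\in\R .
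\]
With $z=1+\frac12\cos(\theta_i-a)\in[\frac12,\frac32]$, the first derivative of
$\log\pi_i$ has absolute value at most $1/(2z)\le1$. The second has absolute value
$|z-\frac34|/z^2\le1$. So $B=1$. Moreover, the mean of $(\cos a,\sin a)$ is
$\frac14(\cos\theta_i,\sin\theta_i)$.

Let $Z$ be an oriented cycle, and write $v^-$ and $v^+$ for the predecessor and
successor of $v\in Z$. Let $g=\cos+\sin$, which takes the values $\pm1$ at multiples
of $\pi/2$. Put $f_v=g(a_{v^-}-a_v)$ for $v\in Z$, and $f_k=0$ for $k\notin Z$.
Then $\E_{\bth}R_v=g(\theta_{v^-}-\theta_v)/32$. Hence $F_k=0$ for $k\notin Z$, and
\begin{equation}\label{eq:rotor}
F_v=\tfrac1{32}\big(w_{vv^+}\,g'(\theta_v-\theta_{v^+})
-w_{vv}\,g'(\theta_{v^-}-\theta_v)\big),\qquad v\in Z .
\end{equation}
This is a ring of phase oscillators with unequal forward and backward couplings.
Persistent rotation in such systems is well known \citep{Fruchart2021}.

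\begin{lemma}\label{lem:loop}
Suppose that $w_{vv^+}-w_{vv}=32\nu>0$ for all $v\in Z$. Then both conclusions
listed in Theorem~\ref{thm:dich}(b) hold with this $\nu$.
\end{lemma}

\begin{proof}
Let $\bth(x)$ have coordinates $x$ on $Z$ and $0$ elsewhere. Since $g'(0)=1$,
\eqref{eq:rotor} gives $F_v(\bth(x))=\nu$ for all $v\in Z$ and all $x$. By
induction, exact policy gradient has $\bth_t=\bth(\alpha\nu t)$. The joint policy
is $2\pi$-periodic in $x$, which proves the first conclusion.

For the second, $\Phi'(\bth(2\pi))=\Phi'(\bth(0))$. So
$\sum_{v\in Z}\nabla_v\Phi'(\bth(x))=0$ for some $x$. At that point some $v\in Z$
has $\nabla_v\Phi'\le0$, and then $F_v-\lambda_v'\nabla_v\Phi'\ge\nu$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:dich} and
Proposition~\ref{prop:examples}}\label{app:dich}

\emph{Proof of Theorem~\ref{thm:dich}(a).}
For adjacent $i,j$, let $c_{ij}>0$ be a constant given by
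Lemma~\ref{lem:agree}(i). If $i\in\Co_k$, equivalently $k\in\Co_i$, then
$|u_i|_k>0$ by Lemma~\ref{lem:agree}(ii) and $|u_k|_k>0$. For every edge
$\{i,j\}$ inside $\Co_k$ we therefore have
\[
c_{ij}=|u_i|_k/|u_j|_k .
\]
Every edge lies inside some core, so $\log c_{ij}$ is antisymmetric. By the
displayed formula, it sums to zero around every cycle inside a core. Since
$\mathcal{G}$ is locally generated, it sums to zero around every cycle. Thus
$c_{ij}=\lambda_i^*/\lambda_j^*$ for some positive numbers $\lambda_i^*$, which we
scale to be at most one.

For $k\in\Co_i$, a shortest path from $i$ to $k$ stays in $\Co_k$. Applying
agreement along it gives
\begin{equation}\label{eq:exact}
|u_i/\lambda_i^*-u_k/\lambda_k^*|_k=0 .
\end{equation}
Define $\Psi^*=\sum_k\D_ku_k/\lambda_k^*$. For any $j$,
\[
u_j/\lambda_j^*-\Psi^*=u_j(o)/\lambda_j^*
+\sum_k\big(\D_ku_j/\lambda_j^*-\D_ku_k/\lambda_k^*\big).
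\]
The terms with $k\in\Co_j$ vanish by \eqref{eq:exact}. The other terms have
$\dist(j,k)>\kappa-\rho\ge\rho$, so they do not depend on $\tau_j$, by (P1) and
(P2). Hence $|u_j/\lambda_j^*-\Psi^*|_j=0$. Using \eqref{eq:exact} again,
$|u_i-\lambda_i^*\Psi^*|_j=0$ for all $j\in\Co_i$.

By Lemma~\ref{lem:local}, $F_i=\lambda_i^*\nabla_i\Phi^*$, where
$\Phi^*=\E_{\bth}\Psi^*$ is bounded and has a Lipschitz gradient. For small
$\alpha$, the derivation of \eqref{eq:ascent} applies to $\Phi^*$ with
$\xi_{i,t}=0$. It shows that $\sum_{t,i}\|\Delta_{i,t}\|^2<\infty$. By
\eqref{eq:proj}, every $\Res_i(\bth_t)$ tends to zero. \qed

\emph{Proof of Theorem~\ref{thm:dich}(b).}
By linear algebra, there is an antisymmetric function $\omega$ on oriented edges
that sums to zero around every cycle inside a core, but not around every cycle.
Scale $\omega$ so that its largest mean over an oriented cycle is $1/\kappa$, and
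let $Z$ attain this mean.

We first spread $\omega$ evenly, using the duality for optimal mean cycles
\citep{Karp1978}. The lengths $1/\kappa-\omega(i,j)$ have no negative closed walk.
Shortest-path potentials therefore give numbers $p_i$ with
$\omega(i,j)+p_j-p_i\le1/\kappa$ on all oriented edges. Replace $\omega(i,j)$ by
the left side. This preserves antisymmetry and all cycle sums. Now
$|\omega|\le1/\kappa$ everywhere, and consequently $\omega=1/\kappa$ on every edge
of $Z$.

For $k\in\Co_i$, let $\omega[i,k]$ be the sum of $\omega$ along a path from $i$ to
$k$ inside $\Co_k$. The sum does not depend on the path, and a shortest path shows
that $|\omega[i,k]|\le1$. Put
\[
w_{ik}=e^{\omega[i,k]-1}\quad\text{for }k\in\Co_i,\qquad
w_{ik}=0\quad\text{otherwise}.
\]
Then $w_{ik}\le1$ and $w_{ii}=1/e\ge1/3$. For adjacent $i,j$ and
$k\in\Co_i\cap\Co_j$, we have $w_{ik}=e^{\omega(i,j)}w_{jk}$. So adjacent
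evaluators agree. Finally, $w_{vv^+}=e^{1/\kappa-1}$ on $Z$.
Lemma~\ref{lem:loop} applies with
\begin{equation}\label{eq:nu}
\nu=\frac{e^{1/\kappa}-1}{32e}\ge\frac1{87\kappa}. \qed
\end{equation}

\emph{Proof of Proposition~\ref{prop:examples}.}
Here $\ell=3$ and $m+\ell=\kappa-3$. All weights below are for
$k\in\Nb_i^\kappa$.

(i) On the chain $1,\dots,N$, put $w_{ik}=e^{(k-i)/\kappa-1}$. Any two evaluators
have proportional weights on their common view, so they agree. Let $f_1=0$ and
$f_v=g(a_{v-1}-a_v)$ for $v\ge2$. Then \eqref{eq:rotor} holds for $2\le v\le N-1$,
with $v^\pm=v\pm1$. Take $\nu$ from \eqref{eq:nu}. By induction,
$\theta_{v,t}=\alpha\nu t$ for $t+1\le v\le N-t$, and $F_v(\bth_t)=\nu$ for
$t+2\le v\le N-t-1$. The last range contains at least $N/2$ agents when
$t\le N/4-1$.

(ii) For points of the plane, write $i\times k=i_1k_2-i_2k_1$. Put
$w_{ik}=\exp\big((i\times k)/(q\kappa)-1\big)$. Since
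$|i\times k|=|i\times(k-i)|\le q\kappa$, we have $w_{ik}\le1$, and $w_{ii}=1/e$.
Let $\dist(i,j)\le3$, $k\in\Nb_i^{\kappa-3}$ and
$c=\exp\big((i\times j)/(q\kappa)\big)$. Then
\[
\Big|\log\frac{w_{ik}}{c\,w_{jk}}\Big|
=\frac{|(i-j)\times(k-j)|}{q\kappa}\le\frac3q .
\]
Hence $\delta_i\le e^{3/q}-1$. Let $Z$ be the boundary cycle, oriented
counterclockwise. Each of its edges has $v\times v^+=q$, so
Lemma~\ref{lem:loop} applies with the $\nu$ of \eqref{eq:nu}.

(iii) Let $Z$ be the ring. Put $w_{ii^+}=(1+\delta)/2$, and let all other weights
be $1/2$. Taking $c=1$ in \eqref{eq:delta} gives $\delta_i\le\delta/2$.
Lemma~\ref{lem:loop} applies with $\nu=\delta/64$. \qed

\subsection{Proof of Theorem~\ref{thm:ppad}}\label{app:ppad}

We reduce from \textsc{Pure-Circuit}, which is PPAD-complete
\citep{Deligkas2024}. An instance consists of variables and of NOR and PURIFY
gates, and each variable is the output of exactly one gate. The task is to give
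each variable a value in $\{0,1,\bot\}$ so that the following conditions hold. The
values $0$ and $1$ are called \emph{pure}.
\begin{itemize}
\item A NOR gate has two inputs and one output. If both inputs are $0$, the output
is $1$. If either input is $1$, the output is $0$.
\item A PURIFY gate has one input and two outputs. At least one output is pure. If
the input is pure, both outputs equal it.
\end{itemize}

\emph{Step 1: the graph.}
Create one \emph{unit} for each variable. If the variable is used as an input, draw
an arc from its unit to the root of a directed binary tree of \emph{copy units},
with one leaf for each use. For a NOR gate, draw arcs from its two leaves to its
output unit. For a PURIFY gate, draw arcs from its leaf to its two output units.
Subdivide every arc by $4\kappa$ \emph{wire nodes}, except the two arcs of each
PURIFY gate. The units and wire nodes are the agents.

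The underlying graph has maximum degree three. Its units form groups of one or
three, and different groups are more than $4\kappa$ hops apart. Every cycle
contains a whole subdivided arc, so the girth exceeds $4\kappa$.

\emph{Step 2: the dynamics.}
Give each agent $v$ an affine function
$h_v(\bth)=\sum_{u\to v}\varsigma_v\theta_u+b_v$, where the sum is over its
predecessors:
\[
(\varsigma_v,b_v)=
\begin{cases}
(1,0)&\text{for wire nodes and copy units},\\
(-1,-1)&\text{for the output of a NOR gate},\\
(1,\tfrac12)\text{ and }(1,-\tfrac12)&\text{for the two outputs of a PURIFY gate}.
\end{cases}
\]
Use the construction of Appendix~\ref{app:gadget} with actions $\pm1$ and
\[
f_v=\tfrac13a_v\Big(\sum_{u\to v}\varsigma_va_u+\tfrac12b_v\Big).
\]
The mean of $a_v$ is $\theta_v/2$, so $\E_{\bth}R_v=\theta_vh_v(\bth)/24$. Extend
this mean to all $\theta_v\in\R$ by a fixed smooth function with values in
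$[-\frac34,\frac34]$ and bounded first and second derivatives. Then
Assumption~\ref{as:policy} holds with an absolute constant $B$.

\emph{Step 3: the evaluators.}
Let $\eta=1/(\kappa+1)$. Put $q_v=1-\eta$ for wire nodes and $q_v=1/10$ for units.
The \emph{gain} of a walk is the product of $q_v$ for each arc $v\to v'$ that it
traverses forwards, and of $1/q_v$ for each such arc that it traverses backwards.
For $k\in\Nb_i^\kappa$, let $w_{ik}$ be $1/\Lambda$ times the gain of the unique
shortest path from $i$ to $k$.

This path meets at most one group of units, so at most four of its arcs have their
tail at a unit. Its gain is therefore at most
$10^4(1-\eta)^{-\kappa}\le10^4e\le\Lambda$. Thus $w_{ik}\le1$ and
$w_{ii}=1/\Lambda$, and Assumption~\ref{as:utility} holds.

Suppose that $k$ lies in the views of both $i$ and $j$. The shortest paths from $i$
to $j$, from $j$ to $k$ and from $k$ to $i$ form a closed walk of length at most
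$4\kappa$. This is less than the girth, so the walk has gain one. Hence
$w_{ik}/w_{jk}$ is the gain of the path from $i$ to $j$, and it does not depend on
$k$. Every two evaluators therefore agree. The instance lies in
$\mathcal{I}_\kappa$ and is built in polynomial time.

\emph{Step 4: stationary points solve the circuit.}
Only the returns of $v$ and of its successors depend on $\theta_v$. Thus
\begin{equation}\label{eq:circuit}
24\Lambda F_v=h_v+q_v\sum_{v\to v'}\varsigma_{v'}\theta_{v'} .
\end{equation}
Let $\varepsilon=\eta/(50\Lambda)$, and suppose that $\Res_v\le\varepsilon$ for all
$v$. Give $v$ the value $1$ if $\theta_v\ge1-\varepsilon$, the value $0$ if
$\theta_v\le-1+\varepsilon$, and the value $\bot$ otherwise. By the definition of
$\Res_v$, the agent has value $1$ if $F_v>\varepsilon$, and value $0$ if
$F_v<-\varepsilon$.

Consider a wire node whose predecessor is pure. Then $|h_v|\ge1-\varepsilon$, while
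the last term of \eqref{eq:circuit} is at most $1-\eta$ in absolute value. Since
$\eta-\varepsilon>24\Lambda\varepsilon$, the node takes the value of its
predecessor.

Next consider a unit with $|h_v|\ge\frac12-\varepsilon$. It has at most two
successors, so the last term of \eqref{eq:circuit} is at most $\frac15$ in absolute
value. Since $\frac3{10}-\varepsilon>\frac6{25}\ge24\Lambda\varepsilon$, the unit
has value $1$ if $h_v>0$, and value $0$ if $h_v<0$.

In particular, copy units copy pure values. So a pure variable passes its value to
all its leaves, and along the wires that leave them. It remains to check the gates.
\begin{itemize}
\item For a NOR gate with both inputs $0$, the output unit has
$h_v\ge1-2\varepsilon$ and so has value $1$. If either input is $1$, then
$h_v\le-1+\varepsilon$ and the value is $0$.
\item For a PURIFY gate with leaf $u$, the outputs have $h_v=\theta_u\pm\frac12$.
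At least one of these has absolute value at least $\frac12$, so at least one output
is pure. If the input is pure, both have absolute value at least
$\frac12-\varepsilon$ and the sign of $\theta_u$. Then both outputs equal the
input.
\end{itemize}
The values of the variable units therefore solve the circuit. This proves (i) with
$c=1/(100\Lambda)$.

\emph{Step 5: the upper bound.}
On $\mathcal{I}_\kappa$ we have $\delta_i=0$, $n\le22$, $\ell=3$ and
$m=\kappa-6\ge\kappa/7$. We may take $B$ to be an integer and choose a rational
$\bar e$ with $A\ell/m\le\bar e\le C/(2\kappa)$, for an absolute constant $C$. Each
$F_i$ is a polynomial of bounded degree in a bounded number of parameters, and its
coefficients can be computed in polynomial time.

Run the procedure of Proposition~\ref{prop:every}, rounding each new parameter to a
fixed rational grid in $[-1,1]$ of mesh at most $\alpha\bar e^2/(2A)$. Since
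$\|\nabla_i\Phi\|\le A$, each update still increases $\Phi$ by at least
$\alpha\bar e^2/2$. The procedure stops after $\mathcal{O}(N\kappa^2)$ updates,
with $\max_i\Res_i\le2\bar e\le C/\kappa$. This proves (ii). \qed

\end{document}
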